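# SAMPLING NEAR LOG-CONCAVE FUNCTIONS ON A COARSE GRID

Claude

*Autonomous unpublished manuscript*

**Abstract** Applegate and Kannan sample according to a function whose logarithm is concave up to an additive error $\beta$, and they pay only a factor $e^{2\beta}$ for the error. Their grid is so fine that the function is nearly constant on each cell. We ask what $\beta$ costs on a coarser grid. Suppose the grid has $m$ points per side in an $n$-dimensional cube, and its mesh is at most the reciprocal of the Euclidean Lipschitz constant of the logarithm. For fixed $\beta$ and accuracy, the worst-case number of function evaluations is then $(n/m+\sqrt n)^{\beta/\ln 4}$, up to a polynomial in $n$ and $m$ whose degree does not depend on $\beta$. For fixed $m$ it is $n^{\beta/\ln 4+o(1)}$. The lower bound holds for every algorithm. The faces of the cube cause this effect: on the whole lattice, the grid walk loses only $e^{O(\beta)}$ and a fixed polynomial against the continuous Poincaré constant.

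## 1 Introduction

Let $F=e^f$ be a positive function on the cube $A=[0,d]^n$. Fix a mesh $\gamma$ dividing $d$, and let $V$ be the set of points of $A$ whose coordinates are multiples of $\gamma$. This grid has $m=d/\gamma+1$ points per side. Put $Z=\sum_V F$ and $q=F/Z$. We study two problems:

1. **Sampling** Output a point of $V$ whose law is within $\epsilon$ of $q$ in total variation.
2. **Summation** Estimate $Z$ with relative error $\epsilon$, with probability at least $2/3$.

An algorithm may evaluate $F$ anywhere in $A$, and we count the evaluations. The parameters $\alpha,\ell$ and $\beta>0$ are numbers such that, for $x,y\in A$ and $\lambda\in[0,1]$,

$$|f(x)-f(y)|\le\min\{\alpha|x-y|_\infty,\ \ell|x-y|_2\},\tag{1}$$

$$f((1-\lambda)x+\lambda y)\ge(1-\lambda)f(x)+\lambda f(y)-\beta.\tag{2}$$

We may always take $\alpha\le\sqrt n\,\ell$.

Applegate and Kannan (1991) solve the sampling problem when $\gamma\le1/\alpha$, in polynomial time multiplied by $e^{2\beta}$. This is better than one might expect. A function satisfying (2) can be at distance of order $\beta\log n$ from every concave function, so replacing $f$ by a concave function would cost $n^{\Theta(\beta)}$. Does their dimension-free dependence on $\beta$ survive on a coarser grid?

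Some restriction on the mesh is needed, since every function on $\{0,1\}^n$ has a concave extension. **We assume that $\gamma\ell\le1$.** This allows a grid up to $\sqrt n$ times coarser than theirs. Write

$$K=\frac nm+\sqrt n,\qquad b=\frac{\beta}{\ln2}.$$

The answer is no, and the cost of $\beta$ is $K^{b/2}=K^{\beta/\ln4}$.

- An annealed grid walk samples with $O_\beta\big(n^{5/2}m^3K^{b/2}\ln^{b+1}(nm/\epsilon)\big)$ evaluations (Theorem 2).
- For every $a<b/2$, all large $n$ and all $m\ge2$, any algorithm for either problem with $\epsilon\le1/2$ needs more than $K^a$ evaluations in the worst case (Theorem 4).
- For fixed $m,\beta,\epsilon$, both problems can be solved with $n^{b/2+o(1)}$ evaluations, which matches the lower bound (corollary to Theorem 3).
- If $F$ is integrable and satisfies (1) and (2) on all of $\mathbf R^n$, then passing to the whole lattice does not put $\beta$ in the exponent of $n$ (Theorem 5).

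So the cost is $n^{b/2}$ on a grid with a bounded number of points per side, and it is $n^{b/4}$ once $m\ge\sqrt n$. Up to a constant, $K$ is the largest number of facets of $A$ on which a typical sample can lie.

We also bound the relaxation time of the plain walk by $1500\,n^2m^2e^{6\beta}(1+\alpha\gamma/\beta)^b$ (Theorem 1). Each doubling of the mesh multiplies the last factor by at most $e^\beta$. We do not determine the best polynomial factor, or the exact cost when $\gamma\ell$ is much smaller than 1.

At mesh $\gamma$, the conductance proof of Applegate and Kannan loses $e^{2\alpha\gamma}$, which can be $e^{2\sqrt n}$. The lattice Prékopa–Leindler inequality of Iglesias, Yepes Nicolás and Zvavitch (2019) takes a supremum over a neighboring cube and has a similar loss. Kannan and Vempala (1997) sample lattice points of polytopes containing a large ball, where convexity is exact.

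Approximation by concave functions goes back to Hyers and Ulam (1952) and Green (1952). The best constants are due to Dilworth, Howard and Roberts (2002). Combined with the convex concentration inequality of Talagrand (1995), it gives $n^{b+o(1)}$ evaluations for fixed $m$, the square of the true number. Our Theorem 3 is a sharp form of Talagrand's inequality under (2).

Our main tool is a Jensen inequality for functions satisfying (2). Its proof uses Maurey's averaging of copies (Pisier 1981), with the copies balanced by rounding in the manner of Beck and Fiala (1981). We apply it to the coupling of Knothe (1957), used on lattices by Gozlan, Roberto, Samson and Tetali (2019), and to the coupling of Marton (1996).

## 2 The random walk and a Jensen inequality

From now on $\gamma=1$, $\ell\le1$ and $\alpha\le\sqrt n$. From $x$, the walk proposes each point $y=x\pm e_i$ with probability $1/(4n)$. If $y\in V$, it accepts with probability $\min\{1,F(y)/F(x)\}$. In all other cases it stays at $x$. The walk is reversible for $q$, has nonnegative eigenvalues, and has Dirichlet form

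$$\mathcal E(g)=\frac1{4n}\sum_{\text{edges }xy}\min\{q(x),q(y)\}\,(g(x)-g(y))^2.$$

Its relaxation time is the least $\tau$ such that $\operatorname{Var}_q g\le\tau\mathcal E(g)$ for all $g$.

We need one concave comparison function. Put $\beta'=\beta\lceil\log_2(n+2)\rceil$. By Carathéodory's theorem, each value of the least concave majorant $f_0$ of $f$ on $A$ comes from a convex combination of $n+2$ points. Applying (2) along a binary tree gives $f_0\le f+\beta'$. Hence $\hat f(x)=\sup_{y\in A}(f_0(y)-|x-y|_2)$ is concave and 1-Lipschitz on $\mathbf R^n$, and

$$f\le\hat f\le f+\beta'\quad\text{on }A.$$

For $x\in V$, call coordinate $i$ *outer* if $x_i\le1$ or $x_i\ge m-2$. Let $k(x)$ be the number of outer coordinates. Let $\xi$ be zero in the outer coordinates and have independent fair signs in the others. Define

$$\Lambda(x)=\hat f(x)-E\hat f(x+\xi)\ge0,\qquad\kappa(x)=\sqrt{k(x)}+\Lambda(x)+\beta',$$

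$$\Delta(s)=\beta\log_2(1+s/\beta)+5\beta.$$

**Lemma 1** Suppose each of $N$ finitely supported distributions has mean zero and lies in an interval of length $2r$. They can be coupled so that their sum lies in $[-2r,2r]$.

**Proof** Each is a mixture of mean-zero distributions on at most two points. So we may assume that the $h$-th is supported on $\{u_h,v_h\}$, with $u_h\le0\le v_h$. The origin is the mean of a random vertex of the polytope $\{t\in\prod[u_h,v_h]:\sum t_h=0\}$. A vertex has at most one coordinate strictly inside its interval. Round that coordinate to an endpoint without bias. This changes the sum by at most $2r$. Each coordinate now has the right support and mean zero, and so has the right law. ■

**Lemma 2** (Jensen inequality) Let $\omega_1,\dots,\omega_n$ be finitely valued random variables. Let $Y$ be a random point of $A$, with $Y_i$ a function of $\omega_i$. Let $x\in A$ be a fixed point with $|Y-x|_\infty\le r$, and put $\mu_i=E[Y_i\mid\omega_{<i}]-x_i$. Then

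$$Ef(Y)\le f(x)+\ell E|\mu|_2+\Delta(\alpha r).$$

If $x\in V$ and $r=1$, the last term may be replaced by $\Delta(\kappa(x))$.

**Proof** Let $N=2^j$ and $\delta=2r/N$. Generate $N$ copies of the sequence $\omega$ together, one coordinate at a time. At stage $i$, give each copy the conditional law determined by its own past. Use Lemma 1 to couple the $N$ centered variables $Y_i-x_i-\mu_i$. Each copy then has the law of $\omega$. With bars denoting averages over the copies,

$$\bar Y=x+\bar\mu+\zeta,\qquad|\zeta|_\infty\le\delta,$$

and $\zeta_i$ has mean zero given the earlier stages. Taking midpoints in $j$ rounds gives

$$Ef(Y)\le Ef(\bar Y)+j\beta.\tag{3}$$

Clip the coordinates of $\bar Y-x$ to $[-\delta,\delta]$ to get a vector $w$. Then $x+w\in A$ and $|\bar Y-x-w|_2\le|\bar\mu|_2$. So $f(\bar Y)\le f(x)+\alpha\delta+\ell|\bar\mu|_2$. Since $E|\bar\mu|_2\le E|\mu|_2$, the choice $j=\lceil\log_2(1+\alpha r/\beta)\rceil$ proves the first assertion.

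For the second, take $j=\lceil\log_2(1+\kappa(x)/\beta)\rceil\ge1$, so that $\delta\le1$. Let $\zeta'$ be $\zeta$ with its outer coordinates set to zero. Both $x+\zeta'$ and $x-\zeta'/\delta$ lie in $A$, and

$$f(\bar Y)\le f(x+\zeta')+\ell|\bar\mu|_2+\delta\sqrt{k(x)}.$$

The point $x$ is a convex combination of $x+\zeta'$ and $x-\zeta'/\delta$, with weights in the ratio $1:\delta$. By (2),

$$f(x+\zeta')\le f(x)+2\beta+\delta\big(\hat f(x)-\hat f(x-\zeta'/\delta)+\beta'\big).$$

Given $\zeta$, draw independent signs $\xi_i$ with means $-\zeta_i/\delta$ in the coordinates that are not outer. Each $\zeta_i$ has mean zero given the earlier stages and signs, so unconditionally these signs are independent and fair. Concavity gives $E\hat f(x-\zeta'/\delta)\ge E\hat f(x+\xi)$. Therefore

$$Ef(\bar Y)\le f(x)+\ell E|\mu|_2+2\beta+\delta\kappa(x).$$

Now use (3) and $\delta\kappa(x)\le2\beta$. ■

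## 3 The random walk mixes rapidly

For an edge $xy$ with $y=x+e_h$, put

$$c_{xy}=23\,e^{\beta+\Delta(\min\{\alpha,\kappa(x)\})}\min\{q(x),q(y)\}.$$

We shall join any two sets by a random path whose use of each edge is controlled by $c_{xy}$. The first step is one-dimensional. Write $[u]=\lfloor u+\frac12\rfloor$.

**Lemma 3** Let $0<\lambda<1$, and suppose $(1-\lambda)[s_0,t_0]+\lambda[s_1,t_1]\subset[x-\frac12,x+\frac12]$. For real $\theta$, put $M_i=\int_{s_i}^{t_i}e^{\theta[u]}du$. Then $M_0^{1-\lambda}M_1^\lambda\le e^{\theta x+\theta^2/8}$.

**Proof** By reflection and continuity we may assume $\theta>0$. Put $c=\theta/(e^\theta-1)$, so that $ce^\theta=c+\theta$. Consider one interval $[s,t]$, with integral $M$, and let $j=[t]-1$. For $u\le t$ we have $ce^{\theta([u]-j)}\le c+\theta\mathbf 1_{u\ge j+1/2}$. Integrating and using $\ln y\le y-1$ gives

$$\ln M\le c(t-s)+\theta(t-\tfrac12)-1-\ln c.$$

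The weighted average of the two such bounds is at most $\theta x+c-1-\ln c$. With $p=(1-c)/\theta\in[0,1]$,

$$c-1-\ln c=\ln(1-p+pe^\theta)-p\theta,$$

which is at most $\theta^2/8$ by Hoeffding's lemma. ■

**Lemma 4** Let $S,T\subset V$ be nonempty, and put $s=\min\{q(S),q(T)\}$. There is a random grid path from $S$ to $T$, without repeated edges and of length at most $nm$, which uses each edge $xy$ with probability at most $mc_{xy}/s$.

**Proof** Let $P$ and $Q$ be $q$ conditioned on $S$ and on $T$. Take independent uniform variables $u_1,\dots,u_n$ in $(0,1)$. Given $X_{<i}$, let $a_i$ be the $u_i$-quantile of the density $t\mapsto P([t]\mid X_{<i})$, and put $X_i=[a_i]$. Define $a_i'$ and $Y_i$ from $Q$ in the same way, using the same $u_i$. Then $X$ has law $P$ and $Y$ has law $Q$. For $0<\lambda<1$ put

$$z=(1-\lambda)a+\lambda a',\qquad W=(1-\lambda)X+\lambda Y.$$

Note that $|W-z|_\infty\le\frac12$.

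*Boxes.* Fix a box $R=\prod R_i$. Given the earlier pairs, let $\tau_i$ be the measure of the set of $u_i$ that produce the pair $\omega_i=(X_i,Y_i)$ and put $z_i$ in $R_i$. Write $P_i=P(X_i\mid X_{<i})$ and $Q_i=Q(Y_i\mid Y_{<i})$. Set $\nu_i=\tau_i/(P_i^{1-\lambda}Q_i^\lambda)$, and omit terms with $\tau_i=0$. Then

$$\Pr[z\in R]=\sum_\omega P(X)^{1-\lambda}Q(Y)^\lambda\prod_i\nu_i.\tag{4}$$

Fix the earlier pairs, and let $U=\{u_i:z_i\in R_i\}$. Let $[s_0,t_0]$ and $[s_1,t_1]$ be the closed convex hulls of $a_i(U)$ and $a'_i(U)$. Both quantile maps increase, so the $\lambda$-combination of these intervals lies in the closure of $R_i$. Hölder's inequality gives

$$\sum_{\omega_i}\nu_ie^{\theta W_i}=\int_U\Big(\frac{e^{\theta X_i}}{P_i}\Big)^{1-\lambda}\Big(\frac{e^{\theta Y_i}}{Q_i}\Big)^{\lambda}du_i\le M_0^{1-\lambda}M_1^\lambda.\tag{5}$$

At $\theta=0$ the right side is at most $|R_i|$. In particular $\Pr[z\in R]\le\operatorname{Vol}(R)$.

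*Slabs.* Fix an edge $xy$ with $y=x+e_h$, and let $\eta\le1$. Take $R_h=[x_h+\frac12-\eta,x_h+\frac12+\eta]$, and $R_i=[x_i-\frac12,x_i+\frac12]$ for $i\ne h$. Let $W'$ be $W$ with its $h$-th coordinate replaced by $x_h$. In every term of (4), $|W'-x|_\infty\le1$ and $|W-W'|_2\le2$. Divide $\nu_h$ by $2\eta$. By (1), (2) and (4),

$$\Pr[z\in R]\le\frac{2\eta\,e^{\beta+2}}{Zs}\,\Sigma,\qquad\Sigma=\sum_\omega F(W')\prod_i\nu_i.$$

By (5) and Lemma 3, we now have $\sum_{\omega_i}\nu_ie^{\theta(W_i'-x_i)}\le e^{\theta^2/8}$ for every $i$ and $\theta$.

We may assume $\Sigma>0$. Let $\rho(\omega)=F(W')\prod\nu_i/\Sigma$. This is a probability distribution. Let $\rho_i$ be its conditional law for $\omega_i$ given the past, and let $\mu_i$ be the corresponding conditional mean of $W_i'-x_i$. Concavity of the logarithm gives

$$\sum_{\omega_i}\rho_i\ln(\rho_i/\nu_i)\ge\sup_\theta(\theta\mu_i-\theta^2/8)=2\mu_i^2.$$

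Lemma 2, applied to $W'$ under $\rho$, therefore gives

$$\ln\Sigma=E_\rho f(W')-\sum_iE_\rho\ln\frac{\rho_i}{\nu_i}\le f(x)+\Delta(\min\{\alpha,\kappa(x)\})+E_\rho\big(|\mu|_2-2|\mu|_2^2\big).$$

The last term is at most $1/8$. Since $q(x)\le e\min\{q(x),q(y)\}$ and $e^{25/8}<23$, we get $\Pr[z\in R]\le2\eta c_{xy}/s$.

*Paths.* Consider the unit cells centered at the points of $V$. Almost surely $a$ and $a'$ are interior to their cells, and $|a-a'|_\infty\le m$. Suppose the segment between them meets a face $\Phi$ of a cell. Then, for small $\eta$, the point $z$ is within $l_\infty$ distance $\eta$ of $\Phi$ for a set of $\lambda$ of measure at least $2\eta/m$. By Fatou's lemma,

$$\Pr[\text{the segment meets }\Phi]\le\liminf_{\eta\to0}\frac m{2\eta}\sup_\lambda\Pr[\operatorname{dist}_\infty(z,\Phi)\le\eta].$$

For a face of codimension two, the neighborhood is a box of volume $O(\eta^2)$, so this probability is zero. For the facet between $x$ and $y$, the neighborhood is the slab together with boxes of total volume $O(\eta^2)$, so the probability is at most $mc_{xy}/s$. The cells visited by the segment form the required path, which is monotone in each coordinate. ■

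**Theorem 1** For every function $g$ on $V$,

$$\operatorname{Var}_qg\le16nm^2\sum_{xy}c_{xy}(g(x)-g(y))^2.$$

In particular, the relaxation time is at most $1500\,n^2m^2e^{6\beta}(1+\alpha/\beta)^b$.

**Proof** We use the truncation argument of Maz'ya (1985). Denote the sum by $D(g)$. First suppose that $g\ge0$ and $q(g=0)\ge\frac12$. For integers $j$, put $g_j=\min\{(g-2^j)_+,2^j\}$. Apply Cauchy–Schwarz along the path of Lemma 4 from $\{g\ge2^{j+1}\}$ to $\{g=0\}$, and take expectations. This gives

$$4^jq(g\ge2^{j+1})\le nm^2D(g_j).$$

Since $\sum_jD(g_j)\le D(g)$ and $E_qg^2\le16\sum_j4^jq(g\ge2^{j+1})$, we have $E_qg^2\le16nm^2D(g)$. For general $g$, subtract a median and apply this to the positive and negative parts. ■

## 4 Sampling according to $F$

At most points, $\kappa$ is $O(\sqrt K)$ for fixed $\beta$. The following precise statement is proved in the Appendix.

**Lemma 5** For $t\ge1$, we have $q\big(\kappa>12\sqrt K+4t+\beta'\big)\le9e^{\beta'-t}$.

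A warm start lets us ignore the exceptional points. Put $J=\lceil m\sqrt n\rceil$, and let $q_j$ be proportional to $F^{j/J}$ on $V$. The algorithm is:

1. Pick a uniform point of $V$.
2. For $j=1,\dots,J$, run the walk for $F^{j/J}$ for $T$ steps from the current point.
3. Output the final point.

**Theorem 2** For $0<\epsilon\le1/2$ and a suitable $T$, the output is within $\epsilon$ of $q$ in total variation, and the number of evaluations is

$$O_\beta\big(n^{5/2}m^3K^{b/2}\ln^{b+1}(nm/\epsilon)\big).$$

**Proof** The function $jf/J$ satisfies (1) and (2). Apply Theorem 1 to it, and separate the edges whose first endpoint is exceptional in Lemma 5. For $0\le g\le e$ we obtain $\operatorname{Var}_{q_j}g\le\tau\mathcal E(g)+\eta$, with $\tau\ge1$ and

$$\tau=O_\beta\big(n^2m^2(\sqrt K+t)^b\big),\qquad\eta=O_\beta\big(n^{2+3b/2}m^2e^{-t}\big).$$

The oscillation of $f$ is at most $J$, so $q_{j-1}\le e\,q_j$. Suppose phase $j$ starts from $q_{j-1}$. Its density $g$ with respect to $q_j$ then stays in $[0,e]$. Since the eigenvalues are nonnegative, each step reduces $\operatorname{Var}g$ by at least $\mathcal E(g)$. After $T$ steps the variance is at most $e^{2-T/\tau}+\eta$.

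We can make this at most $(\epsilon/J)^2$ with $t=O_\beta(\ln(nm/\epsilon))$ and $T=O(\tau\ln(J/\epsilon))$. The error of each phase is then at most $\epsilon/J$, and the errors add. ■

**Remark** We have $Z=m^n\prod_jE_{q_{j-1}}F^{1/J}$, and $F^{1/J}$ varies by a factor of at most $e$. So summation needs a number of samples polynomial in $J$ and $1/\epsilon$.

When $m$ is fixed we can remove the polynomial factor, using the next inequality. It is scale invariant and does not need $\ell\le1$.

**Theorem 3** (concentration) Let $X$ have independent, finitely valued coordinates in $[0,d]$, and let $f$ satisfy (1) and (2). For $s>0$,

$$Ee^{sf(X)}\,Ee^{-sf(X)}\le\exp\big(s\Delta(\alpha d)+2s^2\ell^2d^2\big).$$

Hence, for an independent copy $X'$ and $t>0$,

$$\Pr[f(X)-f(X')\ge\Delta(\alpha d)+t]\le e^{-t^2/(8\ell^2d^2)}.$$

**Proof** Let $\pi=\prod\pi_i$ be the law of $X$. Let $P$ and $Q$ be the laws proportional to $e^{-sf}\pi$ and $e^{sf}\pi$. Let $H$ be the sum of their relative entropies with respect to $\pi$. The logarithm of the left side is $s(E_Qf-E_Pf)-H$.

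Generate $x$ with law $P$ and $Y$ with law $Q$ one coordinate at a time, coupling the conditional laws $P_i,Q_i$ maximally. The later coordinates of $x$ depend on the past only through $x$. So, given all of $x$ and $Y_{<i}$, the probability that $Y_i\ne x_i$ is $(1-Q_i(x_i)/P_i(x_i))_+$. Apply the first part of Lemma 2 conditionally on $x$, with $\omega_i=Y_i$. Its vector $\mu$ satisfies

$$E\mu_i^2\le d^2E\sum\frac{(P_i-Q_i)_+^2}{P_i}\le4d^2E\sum\big(\sqrt{P_i}-\sqrt{Q_i}\big)^2.$$

The sum $\sum(\sqrt{P_i}-\sqrt{\pi_i})^2$ is at most the relative entropy of $P_i$ with respect to $\pi_i$, and likewise for $Q_i$. The chain rule for entropy now gives $E|\mu|_2^2\le8d^2H$. Thus $E_Qf-E_Pf\le\Delta(\alpha d)+\ell d\sqrt{8H}$. Maximizing over $H$ proves the first inequality, and Markov's inequality gives the second. ■

**Corollary** For fixed $m,\beta,\epsilon$, sampling and summation take at most $n^{b/2+o(1)}$ evaluations.

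**Proof** Draw $N$ uniform points. To sample, output one of them with probability proportional to $F$. To sum, multiply their average $F$-value by $m^n$. Let $w=F/EF$, with expectation under the uniform law, and let $\bar w$ be its average over the $N$ points. Both the total variation error and the expected relative error are at most $E|\bar w-1|$. Truncating as in Chatterjee and Diaconis (2018), for any $M>0$,

$$E|\bar w-1|\le2E[w\mathbf 1_{w>M}]+\sqrt{M/N}.$$

Put $\Delta=\Delta(m\sqrt n)=\frac b2\ln n+O(1)$. Theorem 3 and Jensen's inequality give $Ew^s\le e^{s\Delta+2s^2m^2}$. Take $s=\sqrt\Delta/m$ and $\ln M=\Delta+4m\sqrt\Delta$. For large $n$ we have $s\ge1$, and

$$E[w\mathbf 1_{w>M}]\le M^{1-s}Ew^s\le e^{4m\sqrt\Delta-\Delta}\to0.$$

So $N=\lceil M\ln n\rceil$ suffices. ■

## 5 A lower bound for all algorithms

The hard functions are built from sums of squares on the positive orthant. They are relatives of the entropy-like examples in the Hyers–Ulam problem. For a nonempty family $\mathcal I$ of sets of coordinates, put

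$$G_{\mathcal I}(y)=\Big(1+\frac1{4b^2}\min_{I\in\mathcal I}\sum_{i\in I}y_i^2\Big)^b.$$

**Lemma 6** On $A$, the function $\ln G_{\mathcal I}$ satisfies (2) and has Euclidean Lipschitz constant at most $\frac12$.

**Proof** Both properties are preserved by minima, so consider a single $I$. The derivative of $b\ln(1+u^2/(4b^2))$ is at most $\frac12$. Let $Q$ be the expression in parentheses. The coordinates are nonnegative, so

$$Q((1-\lambda)x+\lambda y)\ge(1-\lambda)^2Q(x)+\lambda^2Q(y)\ge\big((1-\lambda)Q(x)\big)^{1-\lambda}\big(\lambda Q(y)\big)^\lambda\ge\tfrac12Q(x)^{1-\lambda}Q(y)^\lambda.$$

Take logarithms and use $b\ln2=\beta$. ■

**Theorem 4** Fix $\beta>0$ and $0<a<b/2$. Let $n$ be large in terms of $\beta$ and $a$, and let $m\ge2$. No randomized algorithm making at most $K^a$ evaluations can sample within total variation $\frac12$ for all $F$ satisfying (1) and (2) with $\ell=1$, $\alpha=\sqrt n$. Nor can it estimate $Z$ within a factor 2 with probability $\frac23$ for all such $F$.

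**Proof** Let $\pi$ be the product law on $V$ proportional to $B(x)=\exp(-\sum x_i/(2\sqrt n))$. Put $p=\pi(x_1=0)$, $\sigma^2=p(1-p)$ and $M=np$. Then $\max\{1/m,1/(3\sqrt n)\}\le p\le2/3$. So $M\ge K/4$ and $n\le9M^2$. All limits below are uniform in $m$.

We use the following standard estimate, uniform for $p\le2/3$ and $1\ll u\ll(Np)^{1/6}$:

$$\Pr\big[\operatorname{Bin}(N,p)\le Np-u\sigma\sqrt N\big]=e^{-(1+o(1))u^2/2}.\tag{6}$$

The lower estimate follows from Stirling's formula. The upper estimate also holds for sampling without replacement (Hoeffding 1963, Theorems 1 and 4).

Choose $\sqrt a<a_1<a_2<\sqrt{b/2}$, and set

$$s=\lfloor M-3\sigma\sqrt{2bn\ln M}\rfloor,\quad r=\lceil n/\ln M\rceil,\quad w=\sigma\sqrt{2r\ln M},\quad h=\lceil pr-a_1w\rceil.$$

Here $w$ is of order $\sqrt M$, and $0<h\le\min\{r,s\}$. Let $G_0$ come from the family of all $s$-element sets of coordinates. For an $r$-element set $R$, let $G_R$ come from the $s$-element sets $I$ with $|I\cap R|\ge h$. By Lemma 6, the functions $F_0=BG_0$ and $F_R=BG_R$ satisfy the hypotheses.

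*The sum for $F_0$ is small.* We have $G_0(x)=1$ whenever $x$ has at least $s$ zero coordinates. By (6), this fails with $\pi$-probability at most $M^{-9b+o(1)}$. Each coordinate is dominated by a geometric variable of mean at most $2\sqrt n$, so $E_\pi G_0^2=O(n^{4b})=O(M^{8b})$. By Cauchy–Schwarz, $E_\pi G_0=1+o(1)$.

*The sum for $F_R$ is large.* With $\pi$-probability $M^{-a_2^2+o(1)}$, the point $x$ has at most $pr-a_2w$ zeros in $R$. In that case every allowed $I$ contains at least $(a_2-a_1)w$ nonzero coordinates, so $G_R(x)=\Omega(M^{b/2})$. Thus $E_\pi G_R\to\infty$. It follows that the set $\{F_R=F_0\}$ has probability $o(1)$ under the law proportional to $F_R$.

*The two are hard to distinguish.* Choose $R$ uniformly. For fixed $y\in A$, let $I$ index $s$ smallest coordinates of $y$. If $|I\cap R|\ge h$, then $F_R(y)=F_0(y)$. The variable $|I\cap R|$ is hypergeometric, with $r$ draws, success fraction $s/n=(1-o(1))p$, and mean $pr-o(w)$. By (6),

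$$\Pr_R[F_R(y)\ne F_0(y)]\le M^{-a_1^2+o(1)}.$$

Run the algorithm on $F_0$, and count a sampler's output as one more query. Since $a<a_1^2$, with probability $1-o(1)$ the function $F_R$ agrees with $F_0$ at every query. Fix an $R$ for which this holds with probability $1-o(1)$ over the algorithm's coins. On $F_R$, a sampler then almost always outputs a point of $\{F_R=F_0\}$. An estimator almost always gives the same answer on $F_0$ and $F_R$, although the ratio of their sums tends to infinity. ■

**Remark** The same functions show that $\Delta$ in Theorem 3 is sharp up to $O_\beta(1)$ when $d=\ell=1$ and $\alpha=\sqrt n$. Let $X$ be uniform on $\{0,1\}^n$, and let $\mathcal I$ consist of all sets of size $\lfloor n/2\rfloor$. Then $\ln G_{\mathcal I}(X)$ is zero with probability at least $\frac12$. With probability bounded away from zero, it is at least $\frac\beta2\log_2n-O_\beta(1)$.

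## 6 Removing the cube

Now let $F$ be integrable on $\mathbf R^n$ and satisfy (1) and (2) there, still with $\ell\le1$. Run the walk on $\mathbf Z^n$. Let $C_F$ be the least constant such that $\operatorname{Var}h\le C_FE|\nabla h|_2^2$ for bounded Lipschitz $h$, under the density proportional to $F$.

**Theorem 5** We have

$$e^{-\beta-1/2}\int F\le\sum_{\mathbf Z^n}F\le e^{3\beta+2}\int F,$$

and the relaxation time is at most $300\,e^{4\beta}n(n+C_F)$.

**Proof** Fix any set of coordinates. On these, let $\xi$ have fair signs and let $U,U'$ be uniform in $[-1,1]$, all independently. Set the other coordinates to zero. Put $T=(U+U')/2$, $u=Ef(x+U)$ and $t=Ef(x+T)$. By (2) and symmetry,

$$u\le f(x)+\beta,\qquad t\le f(x)+\beta,\qquad u\le t+\beta.$$

Both $U$ and $T$ are 1-Lipschitz images of standard Gaussian vectors. Gaussian concentration (Ledoux 2001) therefore gives $EF(x+U)^2\le e^{2u+2}$ and $EF(x+T)\le e^{t+1/2}$.

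The vector $(\xi+U)/2$ has the same law as $U$. So (2) gives

$$EF(x+\xi)\,EF(x+U)\le e^{2\beta}EF(x+U)^2.$$

Since $EF(x+U)\ge e^u$ and $EF(x+T)\ge e^t$, we conclude that

$$EF(x+\xi)\le e^{3\beta+2}\min\{F(x),EF(x+T)\},\qquad EF(x+T)\le e^{\beta+1/2}F(x).\tag{7}$$

When all coordinates are used, $T$ has density $\prod(1-|y_i|)_+$, whose integer translates sum to 1. Summing (7) over $x$ proves the first assertion.

Let $g$ be bounded on $\mathbf Z^n$, and put $D=\sum_{xy}\min\{F(x),F(y)\}(g(x)-g(y))^2$. For $y\in\mathbf R^n$, round the coordinates independently and without bias to neighboring integers, obtaining $N_y$. Put $\tilde g(y)=Eg(N_y)$. Let $\Gamma(y)$ be the expected sum of the squared differences of $g$ along the $n$ edges at $N_y$ of the lattice cube containing $y$.

Then $|\nabla\tilde g|_2^2\le\Gamma$, and tensorization of variance gives $\operatorname{Var}g(N_y)\le\Gamma(y)/4$. In $\int F\Gamma$, the coefficient of an edge in direction $i$ is the average of $EF(y+T)$ over the points $y$ of that edge, where $T$ omits coordinate $i$. By (1) and (7), $\int F\Gamma\le e^{\beta+3/2}D$. Using all coordinates again, and putting $c=\int F\tilde g/\int F$, we get

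$$\sum_xEF(x+T)\,(g(x)-c)^2=\int F(y)\,E(g(N_y)-c)^2dy\le(C_F+\tfrac14)e^{\beta+3/2}D.$$

By (7) and the symmetry of $\xi$, it follows that

$$\sum_xF(x)\,E(g(x+\xi)-c)^2\le(C_F+\tfrac14)e^{4\beta+7/2}D.$$

Next go from $x$ to $x+\xi$ one coordinate at a time. Apply Cauchy–Schwarz, and at step $i$ apply (7) to the first $i-1$ coordinates. This gives

$$\sum_xF(x)\,E(g(x+\xi)-g(x))^2\le ne^{3\beta+3}D.$$

Now $Z\operatorname{Var}_qg$ is at most twice the sum of the last two left sides, and $D=4nZ\mathcal E(g)$. The bound follows, since $8e^{7/2}<300$. ■

## Appendix

**Proof of Lemma 5** Let $\hat F=e^{\hat f}$, and let $\hat q$ be proportional to $\hat F$ on $V$. Then $q\le e^{\beta'}\hat q$. Below, $x$ has law $\hat q$. At each grid point choose a supergradient $v(x)$ of $\hat f$, so that $|v(x)|_2\le1$.

*The outer coordinates.* Consider a grid line in direction $i$. The maximum of $\hat F$ on it is at most the average of $\hat F$ plus its total variation. If $y$ is the endpoint of an edge with the smaller value, the variation along that edge is at most

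$$(e^{|v_i(y)|}-1)\hat F(y)\le2|v_i(y)|\hat F(y).$$

By concavity, each point has at most one neighbor on the line with a strictly larger value. At most four positions are outer. Hence, given the other coordinates,

$$\Pr[i\text{ is outer}]\le4/m+8E|v_i|.$$

Let $k_i$ count the outer coordinates other than $i$. For $\theta\ge0$, multiply by $e^{\theta(k_i+1)}$, take expectations, and sum over $i$. Since $k_i\le k$ and $\sum|v_i|\le\sqrt n$,

$$E[ke^{\theta k}]\le8Ke^\theta\,Ee^{\theta k}.$$

Integrating the logarithmic derivative over $0\le\theta\le1$ gives $Ee^k\le e^{14K}$.

*The term $\Lambda$.* Obtain $x^*$ from $x$ by adding an independent fair sign to each coordinate, leaving a coordinate unchanged if it would leave the grid. This transition matrix is symmetric. Let $k_0(y)$ count the coordinates of $y$ equal to $0$ or $m-1$. For fixed $y$, the mean of $y^*-y$ has length $\frac12\sqrt{k_0(y)}$. By concavity and Hoeffding's lemma,

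$$Ee^{2(\hat f(y^*)-\hat f(y))}\le Ee^{2\langle v(y),\,y^*-y\rangle}\le e^{\sqrt{k_0(y)}+2}.$$

By symmetry of the transition matrix,

$$Ee^{\hat f(x)-\hat f(x^*)-\sqrt{k_0(x^*)}}=\sum_y\hat q(y)\,e^{-\sqrt{k_0(y)}}\,Ee^{2(\hat f(y^*)-\hat f(y))}\le e^2.$$

We have $k_0(x^*)\le k(x)$. Using the same signs for $x^*$ and $\xi$, we also have $|x^*-(x+\xi)|_2\le\sqrt{k(x)}$. Jensen's inequality, applied given $x$, now yields $Ee^{\Lambda-2\sqrt k}\le e^2$.

So, outside a set of $\hat q$-probability at most $(1+e^2)e^{-t}\le9e^{-t}$, both $k\le14K+t$ and $\Lambda\le2\sqrt k+t$ hold. At these points,

$$\kappa\le3\sqrt{14K+t}+t+\beta'\le12\sqrt K+4t+\beta'.\qquad■$$
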